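\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Succ}{\mathrm{Succ}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\allowdisplaybreaks

\begin{document}

\title{One-Shot Classical-Quantum Achievability with the Optimal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the meta-converse for a finite-dimensional classical-quantum channel allows $K$ messages to be sent with success probability $s$. We prove that some code sends $M$ messages with average success probability at least $\big(1-\frac{M+1}{2K}\big)s$. The constant $\frac12$ is optimal, already for classical channels. The one-shot bounds of Beigi and Gohari and of Cheng have the constant $1$ in its place, and we show that no argument valid for pairwise independent codebooks can do better than $1$. Our proof uses moments of the codebook up to order six. The same bound holds for entanglement-assisted coding over any finite-dimensional quantum channel. For classical data compression with quantum side information, it saves one bit over the bound of Beigi and Gohari, again with the optimal constant.
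\end{abstract}

\section{Introduction}

Beigi and Gohari~\cite{BG}, building on a classical technique of Yassaee et al.~\cite{Yassaee}, gave a short proof of a one-shot coding theorem for classical-quantum (c-q) channels $x\mapsto\rho_x$. They draw $M$ codewords independently from a distribution $p_X$ and decode with the pretty good measurement. Their main result~\cite[Theorem 4]{BG} can be written as
\begin{equation}\label{eq:BG}
\E\Pr[\mathrm{succ}]\geq \exp D_2\big(\rho_{XB}\,\|\,\rho_{XB}+(M-1)\rho_X\otimes\rho_B\big),
\end{equation}
where $\rho_{XB}=\sum_xp_X(x)\ket x\bra x\otimes\rho_x$ and $D_2$ is the collision relative entropy. Put $K=\exp D_s^\delta(\rho_{XB}\|\rho_X\otimes\rho_B)$, where $D_s^\delta$ is the information spectrum relative entropy. The right side of~\eqref{eq:BG} is then at least $(1-\delta)K/(K+M-1)$. Hence~\cite[Corollary 1]{BG}
\begin{equation}\label{eq:BGcor}
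M=\Big\lfloor\frac{\epsilon-\delta}{1-\epsilon}\,K+1\Big\rfloor
\end{equation}
messages can be sent with average error probability at most $\epsilon$.

The loss of about $(M-1)/K$ has a simple meaning. Each wrong codeword passes the receiver's test with probability about $1/K$, and the bound counts every such event as an error. For a classical channel this is wasteful. When two codewords pass, the receiver can toss a coin and is right half of the time. This is the origin of the factor $(M-1)/2$ in the dependence testing bound of Polyanskiy, Poor and Verd\'u~\cite{PPV}, which needs only pairwise independent codewords. For a quantum channel the tests do not commute, so there is no list of passing codewords to choose from.

\medskip
\noindent\textbf{Our contributions:}
We recover the factor $\frac12$ for all finite-dimensional c-q channels. Let $\MC(K)$ be the value of the meta-converse semidefinite program for $K$ messages and input distribution $p_X$. Theorem~\ref{thm:main} shows that the same random code, with a different decoder, satisfies
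\begin{equation}\label{eq:intro}
\E\Pr[\mathrm{succ}]\geq\Big(1-\frac{M+1}{2K}\Big)\MC(K)\qquad\text{for all }M,K\geq1 .
\end{equation}
It follows that error probability $\epsilon$ is achievable whenever
\begin{equation}\label{eq:introcor}
M\leq\frac{2(\epsilon-\delta)}{1-\delta}\exp D_s^\delta(\rho_{XB}\|\rho_X\otimes\rho_B)-1 .
\end{equation}
The coefficient in~\eqref{eq:introcor} exceeds the one in~\eqref{eq:BGcor} for all $0<\delta<\epsilon\leq\frac12$, and their ratio tends to $2$ as $\delta\to\epsilon$. The constant in~\eqref{eq:intro} and~\eqref{eq:introcor} cannot be improved (Theorem~\ref{thm:opt}).

Unlike in the classical case, pairwise independence does not suffice. Theorem~\ref{thm:pair} gives pairwise independent codebooks for which $\MC(K)=1$ and every decoder has expected error at least $(1-o(1))M/K$. Our proof therefore uses higher moments of the codebook. Non-commutativity causes a loss that is quadratic in the commutators of the tests. It also changes the moments of the sum of the tests, and we show that this change pays for the loss.

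The bound~\eqref{eq:intro} extends to entanglement-assisted coding (Section~\ref{sec:ea}) and to data compression with quantum side information (Section~\ref{sec:dc}). We do not claim that~\eqref{eq:intro} is larger than~\eqref{eq:BG} in every instance. A separate and simpler argument (Theorem~\ref{thm:collision}) gives a collision bound that is never smaller than~\eqref{eq:BG}.

\medskip
\noindent\textbf{Related works:}
Earlier one-shot bounds~\cite{HN,WR} rest on the Hayashi--Nagaoka inequality. Besides~\cite{BG}, the closest result is that of Cheng~\cite{Cheng}, who bounded the error by $\tr[\rho_{XB}(I-T)]+(M-1)\tr[(\rho_X\otimes\rho_B)T]$ for every test $T$, and did the same with entanglement assistance. This gives success probability $\MC(K)-(M-1)/K$. Bounds of R\'enyi type were proved in~\cite{BT,CL,Gour}; in particular, Cheng and Liu~\cite{CL} settled the Burnashev--Holevo conjecture. Our bound does not replace these.

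For classical channels, Barman and Fawzi~\cite{BF} found the exact worst-case ratio $\frac KM(1-(1-\frac1K)^M)$ between codes and the meta-converse. Oufkir and Berta~\cite{OB} achieved this ratio for measurement channels with entanglement assistance, where the tests commute. For quantum outputs, the comparisons in~\cite{FSS,OB} lose either a dimension-dependent factor or an additive term, which is $5\sqrt{M/K}$ in~\cite{OB}.

We use position-based coding~\cite{AJW}, the operator layer cake theorem~\cite{CL} and Hoeffding's orthogonal decomposition~\cite{Hoeffding}. Our polynomials come from the classical method of Gauss quadrature. Controlling a function of a random matrix by separate row and column moment estimates is an idea that appears in work on non-commutative Khintchine inequalities~\cite{HM}.

\subsection{Notation}

All alphabets and dimensions are finite, error probabilities are averaged over messages, and $\log$ and $\exp$ have base $2$. Random variables are written as $\mathtt x,\mathtt n$. For a projection $P$ we put $P^\perp=I-P$. For hermitian $U$ and $V$, we write $U_+$ and $U_-$ for the positive and negative parts of $U$, and $\Pi_{U>V}$ for the projection onto the support of $(U-V)_+$. The two relative entropies mentioned above are (see~\cite{BG,TH})
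\[
D_2(\rho\|\tau)=\log\tr\big[(\tau^{-1/4}\rho\,\tau^{-1/4})^2\big],\qquad
D_s^\delta(\rho\|\tau)=\sup\big\{R:\ \tr[\rho\,\Pi_{\rho>2^R\tau}]\geq1-\delta\big\}.
\]

\section{Meta-converse and information spectrum}

All our applications reduce to one discrimination problem. Fix a state $\rho_{AB}$ and a state $\omega$ on $A$. For an operator $U$ on $AB$, let $U^{(m)}$ be the operator on $A_1\cdots A_MB$ that equals $U$ on $A_mB$ and $\omega$ on each of the other copies of $A$.

\begin{definition}
For an integer $M\geq1$ and a real number $K\geq1$, let
\begin{align*}
\Succ(M)&=\max\Big\{\frac1M\sum_{m=1}^M\tr[\rho^{(m)}\Lambda_m]:\ \Lambda_m\geq0,\ \sum_m\Lambda_m\leq I\Big\},\\
\MC(K)&=\max\Big\{\tr[\rho_{AB}T]:\ 0\leq T\leq I,\ \tr_A[(\omega\otimes I)T]\leq I_B/K\Big\}.
\end{align*}
\end{definition}

If $\rho_{AB}=\rho_{XB}$ and $\omega=\rho_X$, the registers $X_1,\dots,X_M$ hold an i.i.d.\ codebook, and $\Succ(M)$ is its expected success probability under optimal decoding. The quantity $\MC$ is the meta-converse of~\cite{PPV,MW} for a fixed input. It is positive, since $T=I/K$ is feasible.

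\begin{lemma}\label{lem:dual}
Let $T$ be optimal for $\MC(K)$ and put $Z=\tr_A[(\omega\otimes I)T]$. There is an operator $\sigma\geq0$ on $B$ such that $H=\rho_{AB}-\omega\otimes\sigma$ satisfies
\[
\MC(K)=K^{-1}\tr\sigma+\tr H_+,\qquad H_+(I-T)=0,\qquad H_-T=0,\qquad\sigma(I-KZ)=0 .
\]
\end{lemma}

\begin{proof}
The program is strictly feasible. Its Lagrange dual $\min_{\sigma\geq0}\{K^{-1}\tr\sigma+\tr H_+\}$ is therefore attained and has the same value. The difference between the dual and primal objectives is $\tr[H_+(I-T)]+\tr[H_-T]+K^{-1}\tr[\sigma(I-KZ)]$. Each term is the trace of a product of two positive semidefinite operators, so each product vanishes.
\end{proof}

To compare $\MC$ with the information spectrum we need the following result.

\begin{theorem}[{\cite[Theorem B.1]{CL}}]\label{thm:cake}
For $\tau>0$ and $\rho\geq0$,
\[
\int_0^\infty\Pi_{\rho>u\tau}\,du=\mathrm D\log[\tau](\rho):=\lim_{t\to0}\frac{\log_e(\tau+t\rho)-\log_e\tau}{t}.
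\]
\end{theorem}

\begin{lemma}\label{lem:spectrum}
Let $\omega>0$, $0<\delta<1$ and $K=\exp D_s^\delta(\rho_{AB}\|\omega\otimes\rho_B)$. If $K\geq1$, then $\MC(K)\geq1-\delta$.
\end{lemma}

\begin{proof}
Restrict $B$ to the support of $\rho_B$. Put $\tau=\omega\otimes\rho_B$, $\Pi_u=\Pi_{\rho_{AB}>u\tau}$ and $T=K^{-1}\int_0^K\Pi_u\,du$, so that $0\leq T\leq I$. Let $\{\ket a\}$ be an eigenbasis of $\omega$, with eigenvalues $\omega_a$. As $\tau$ is block diagonal in this basis, Theorem~\ref{thm:cake} gives
\[
K\tr_A[(\omega\otimes I)T]\leq\sum_a\omega_a\,\mathrm D\log[\omega_a\rho_B]\big(\bra a\rho_{AB}\ket a\big)=\mathrm D\log[\rho_B](\rho_B)=I .
\]
Thus $T$ is feasible. For $0<u<u'$ we have
\[
\tr[(\rho_{AB}-u\tau)(\Pi_u-\Pi_{u'})]\geq0\geq\tr[(\rho_{AB}-u'\tau)(\Pi_u-\Pi_{u'})].
\]
This gives $\tr[\tau(\Pi_u-\Pi_{u'})]\geq0$, and then $\tr[\rho_{AB}(\Pi_u-\Pi_{u'})]\geq0$. So $\tr[\rho_{AB}\Pi_u]\geq1-\delta$ for all $u<K$, and hence $\tr[\rho_{AB}T]\geq1-\delta$.
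\end{proof}

\section{An inequality for independent projections}\label{sec:ineq}

In this section $P$ is a projection on $AB$ with $\tr_A[(\omega\otimes I)P]=zI_B$. We assume
\begin{equation}\label{eq:range}
0<z\leq\tfrac17,\qquad M\geq2,\qquad \nu:=(M-2)z\leq0.55,
\end{equation}
and put
\[
\lambda=(M-1)z,\qquad c=\sqrt{2+2\nu+\lambda\nu},\qquad d=\sqrt{3+2\nu+2c},\qquad b=\frac1{cd},\qquad\theta=\frac{d^2}{c^2}.
\]
For $s\geq0$ define
\begin{align*}
\pi(s)&=(s+c)^2-d^2s=(s-1)(s-2)-2\nu(s-1)+\lambda\nu,&\bar\pi(s)&=(s+c)^2+d^2s,\\
f(s)&=2d(s+c)/\bar\pi(s),&\ell(s)&=b(d^2-c-s).
\end{align*}
Then
\begin{equation}\label{eq:contraction}
sf(s)^2=1-\pi(s)^2/\bar\pi(s)^2\leq1 .
\end{equation}
The roots of $\pi$ are the two Gauss nodes of the distribution $1+\mathrm{Bin}(M-1,z)$, and both $f$ and $\ell$ agree with $s^{-1/2}$ there.

Let $P_m$ be $P$ acting on $A_mB$, let $S=\sum_{m=1}^MP_m$, and set
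\[
V_m=P_mf(S),\qquad W_m=P_m\ell(S)P_m,\qquad\Theta_m=V_m^\dagger V_m-(V_m-W_m)^\dagger(V_m-W_m).
\]
By~\eqref{eq:contraction}, $\sum_mV_m^\dagger V_m\leq I$. This regularized pretty good measurement will be our decoder. The operators $W_m$ appear only in the analysis.

\begin{theorem}\label{thm:key}
Assume~\eqref{eq:range}, and define $g$ by $Mzg=1-2(1-z)^2/c^2$. For every $\sigma\geq0$ on $B$ and every $\Delta=P\Delta P\geq0$ on $AB$,
\begin{align}
\tr[\Delta^{(m)}\Theta_m]&\geq g\tr\Delta\qquad(1\leq m\leq M),\label{eq:col}\\
\sum_{m=1}^M\tr[(\omega^{\otimes M}\otimes\sigma)\Theta_m]&\geq Mzg\tr\sigma.\label{eq:row}
\end{align}
\end{theorem}

\subsection{Scalar estimates}

Define
\[
r(s)=\frac{s+c+d^2}{\bar\pi(s)},\qquad\kappa(s)=\theta r(s)+\frac{\theta c-1}{\bar\pi(s)},\qquad\varphi(s)=\frac{1-\pi(s)^2/c^4}{s}.
\]
Since $\pi(0)=c^2$, the function $\varphi$ is a cubic polynomial. Its leading coefficient is $-c^{-4}=-\theta b^2$.

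\begin{lemma}\label{lem:scalar}
We have $\theta\geq2.24$, and for all $s\geq0$,
\begin{gather}
f-\ell=b\pi r,\qquad f^2-(f-\ell)^2=\varphi+b^2\pi^2\kappa,\label{eq:identities}\\
\kappa\geq0.9\,r^2,\qquad\kappa-0.55\big(r+\tfrac12\big)^2\geq\tfrac14(3.55-s).\label{eq:scalar}
\end{gather}
\end{lemma}

\begin{proof}
With $a=s+c$, the first identity is
\[
2cd^2a+(a-d^2)(a^2+d^2s)=(a^2-d^2s)(a+d^2),
\]
which holds by expansion. Put $t=s+2c+d^2$, so that $\bar\pi-c^2=st$. By~\eqref{eq:contraction},
\[
f^2-\varphi=\frac{\pi^2}{s}\Big(\frac1{c^4}-\frac1{\bar\pi^2}\Big)=b^2\pi^2\,\frac{t(\theta\bar\pi+d^2)}{\bar\pi^2}.
\]
Since $d^2t-(a+d^2)^2=-\bar\pi$, subtracting $b^2\pi^2r^2$ leaves $b^2\pi^2(\theta t-1)/\bar\pi=b^2\pi^2\kappa$. This proves~\eqref{eq:identities}.

By~\eqref{eq:range} we have $\lambda\nu\leq0.382$, $c^2\leq3.49$ and $c\leq1.87$. Therefore
\[
\theta=1+\frac{1-\lambda\nu}{c^2}+\frac2c\geq2.24,\qquad r(0)=\theta+\frac1c\geq2.77 .
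\]
Let $\beta=\theta c=d^2/c=2+(3+2\nu)/c$. We have $(3+2\nu)^2-4c^2=1+4\nu(1-z)>0$ and $3+2\nu\leq4.1<3c$, so $4\leq\beta\leq5$.

The function $1/r=s+ca/(a+d^2)$ is increasing and concave in $s$. Its slope at $0$ is $1+\beta/(1+\beta)^2\leq1.16$. Hence
\begin{equation}\label{eq:r}
r\leq r(0)=\theta(1+1/\beta)\leq\tfrac54\theta,\qquad 1/r\leq0.37+1.16s .
\end{equation}
Also $1/\bar\pi=r^2\bar\pi/(a+d^2)^2\geq r^2a^2/(a+d^2)^2\geq r^2/(1+\beta)^2$, and $(\beta-1)/(1+\beta)^2\geq\frac19$ for $2\leq\beta\leq5$. Thus
\begin{equation}\label{eq:kappa}
\kappa\geq\theta r+\tfrac19r^2\geq\big(\tfrac45+\tfrac19\big)r^2 ,
\end{equation}
which gives the first inequality of~\eqref{eq:scalar}.

Let $e$ be the left side minus the right side of the second inequality. If $r\geq3$, then~\eqref{eq:kappa} and $s\geq0$ give $e\geq0.36r^2-0.55r-1.025>0$. If $r\leq3$, we use $\kappa\geq2.24r+r^2/9$ and the second part of~\eqref{eq:r} to get
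\[
e\geq-0.44r^2+1.69r+\frac{0.215}{r}-1.11 .
\]
There are three cases.
\begin{itemize}
\item For $0<r\leq\frac12$, this is at least $1.47r+0.215/r-1.11\geq2\sqrt{1.47\cdot0.215}-1.11>0$.
\item For $\frac12\leq r\leq1$, use $1/r\geq4-4r$. The result is the concave function $-0.44r^2+0.83r-0.25$, with values $0.055$ and $0.14$ at the endpoints.
\item For $1\leq r\leq3$, drop the term $0.215/r$. What remains is concave, with values $0.14$ and $0$ at the endpoints.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:binomial}
If $\mathtt n\sim\mathrm{Bin}(M,z)$ and $\mathtt n'\sim\mathrm{Bin}(M-1,z)$, then $\E\,\mathtt n\varphi(\mathtt n)=Mzg$ and $\E\,\varphi(1+\mathtt n')=g$.
\end{lemma}

\begin{proof}
For every function $h$ we have $\E\,\mathtt nh(\mathtt n)=Mz\,\E h(1+\mathtt n')$, so the two claims are equivalent. Write $\mathtt n'$ as a sum of independent bits $\mathtt b_j$. Then $\pi(1+\mathtt n')=\sum_{j\neq k}(\mathtt b_j-z)(\mathtt b_k-z)$, which is orthogonal to all affine functions of $\mathtt n'$. Since $\pi(s)=c^2+s(s-3-2\nu)$, it follows that $\E\pi(\mathtt n)^2=c^2\E\pi(\mathtt n)$. Using $Mz=2\lambda-\nu$ and $z=\lambda-\nu$, we get
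\[
\E\pi(\mathtt n)=Mz\lambda-(2+2\nu)Mz+c^2=2(1-z)^2 .
\]
Hence $\E\,\mathtt n\varphi(\mathtt n)=1-c^{-4}\E\pi(\mathtt n)^2=Mzg$.
\end{proof}

\subsection{Moment estimates}

Purify each copy of $\omega$ by a unit vector $\Omega$, and let $E_j$ be the projection onto $\Omega$ in the $j$-th purified factor. Then $E_j$ commutes with $E_k$ and $P_k$ for $k\neq j$, and
\begin{equation}\label{eq:EPE}
E_jP_jE_j=zE_j .
\end{equation}
In particular $\|E_jP_j\|^2=z$. Put $Q_j=P_j-zI$ and $S_m=S-P_m$. If $E_jx=x$, then $E_jQ_jx=0$, $\|P_jx\|^2=z\|x\|^2$ and $\|Q_jx\|^2=z(1-z)\|x\|^2$.

We say that a vector $x$ has \emph{type} $J\subseteq\{1,\dots,M\}$ if $E_jx=0$ for $j\in J$ and $E_jx=x$ for $j\notin J$. Vectors of different types are orthogonal.

We will use the following \emph{word rule}. Let $w$ be a product of at most four of the $P_j$, with $n$ distinct indices, and let $x$ be fixed by the corresponding $E_j$. Then $\ip{x}{wx}=z^n\|x\|^2$, as for independent bits, unless $w=P_jP_kP_jP_k$ with $j\neq k$. Indeed, after merging equal neighbours, every other non-empty word has an index that occurs exactly once. By~\eqref{eq:EPE} that factor can be replaced by $z$, and we repeat.

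Fix a unit vector of $B$, and let $v$ be its tensor product with $\Omega^{\otimes M}$. With $C_{jk}=[P_j,P_k]$, define
\[
\cD=\sum_{j<k}\|C_{jk}v\|^2,\qquad\cL=\sum_{j\neq k}\|P_jC_{jk}v\|^2,\qquad\cR=\sum_{j\neq k}\|P_j^\perp C_{jk}v\|^2 ,
\]
where sums over $j\neq k$ run over ordered pairs. Thus $2\cD=\cL+\cR$. Also put $y_m=P_mSP_m^\perp v$.

\begin{lemma}\label{lem:moments}
We have
\begin{gather}
\ip{v}{S\varphi(S)v}=Mzg+\theta b^2\cD,\label{eq:m4}\\
\sum_m\|y_m\|^2=\cL,\qquad\sum_m\ip{P_m\pi(S)v}{y_m}=-\cL,\label{eq:m5}\\
\ip{v}{S\pi(S)^2(S-3.55)v}\leq2\cR-(3-2\nu z)\cL.\label{eq:m6}
\end{gather}
\end{lemma}

\begin{proof}
For $j<k$, the two exceptional words together have expectation
\[
2\re\ip{P_kP_jv}{P_jP_kv}=2z^2-\|C_{jk}v\|^2 .
\]
By the word rule, the first three moments of $S$ in the vector $v$ are therefore those of $\mathtt n$, and the fourth is $\E\mathtt n^4-\cD$. Lemma~\ref{lem:binomial} now gives~\eqref{eq:m4}.

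Next put
\[
y_{mj}=P_mQ_jP_m^\perp v=P_mC_{mj}v,\qquad u_{jk}=(Q_jQ_k+Q_kQ_j)v,\qquad u=\sum_{j<k}u_{jk}.
\]
The vector $u_{jk}$ has type $\{j,k\}$. The vector $y_{mj}$ is annihilated by $E_j$ and fixed by $E_k$ for $k\notin\{m,j\}$. So $y_m=\sum_{j\neq m}y_{mj}$ is an orthogonal sum, which proves the first part of~\eqref{eq:m5}.

We have $P_mS=P_m(I+S_m)$ and $P_mS^2=P_m(I+S_m)^2-P_mSP_m^\perp$. Moreover $\pi(I+S_m)=\sum Q_jQ_k$, summed over ordered pairs of distinct $j,k\neq m$. Hence
\[
P_m\pi(S)v=\zeta_m-y_m,\qquad\text{where}\quad\zeta_m=P_m\sum_{j<k:\ j,k\neq m}u_{jk}.
\]
Consider the projections $E_i$ with $i\neq m$. Each term of $\zeta_m$ is annihilated by exactly two of them, each term of $y_m$ by exactly one, and every term is fixed by the rest. Thus $\zeta_m\perp y_m$. This proves the second part of~\eqref{eq:m5}, and also
\begin{equation}\label{eq:norm}
\ip{v}{S\pi(S)^2v}=\sum_m\big(\|\zeta_m\|^2+\|y_m\|^2\big)=\nu\|u\|^2+\cL .
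\end{equation}

It remains to prove~\eqref{eq:m6}. Summing over $m$ and writing $P_m=Q_m+zI$ in $\zeta_m$, we get
\[
S\pi(S)v=u'+\nu u-h,\qquad u'=\sum_{j<k}\ \sum_{m\neq j,k}Q_mu_{jk},\qquad h=\sum_my_m .
\]
The term $Q_mu_{jk}$ has type $\{m,j,k\}$, and each such type occurs three times. So $u'$ is orthogonal to $u$ and $h$, and $\|u'\|^2\leq3\nu\|u\|^2$. Combining this with~\eqref{eq:norm},
\begin{equation}\label{eq:mid}
\ip{v}{S\pi(S)^2(S-3-\nu)v}\leq\|h\|^2-2\nu\re\ip uh-(3+\nu)\cL .
\end{equation}

To bound $\|h\|^2$, write $h=\sum_{j<k}h_{jk}$, where
\[
h_{jk}=y_{jk}+y_{kj}=(P_j-P_k)C_{jk}v=(P_k^\perp-P_j^\perp)C_{jk}v .
\]
The last form gives $\sum_{j<k}\|h_{jk}\|^2\leq2\cR$. The vector $h_{jk}$ is the sum of $E_jy_{jk}$, of type $\{k\}$, of $E_ky_{kj}$, of type $\{j\}$, and of a vector of type $\{j,k\}$. Therefore
\begin{align*}
\|h\|^2&=\sum_{j<k}\|h_{jk}\|^2-\sum_{m\neq j}\|E_my_{mj}\|^2+\sum_j\Big\|\sum_{m:\,m\neq j}E_my_{mj}\Big\|^2\\
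&\leq2\cR+(M-2)\sum_{m\neq j}\|E_my_{mj}\|^2\ \leq\ 2\cR+\nu\cL .
\end{align*}
Here we used the Cauchy--Schwarz inequality, and then $y_{mj}=P_my_{mj}$ together with $\|E_mP_m\|^2=z$.

Comparing types also gives $\ip uh=\sum_{j<k}\ip{u_{jk}}{h_{jk}}$. Fix $j<k$, and write $C=C_{jk}$ and $R=P_j+P_k-I$. Direct multiplication shows that
\[
R(P_j-P_k)=C^\dagger,\qquad RC=-CR,\qquad Q_jQ_k+Q_kQ_j=(R+1-2z)R-2z(1-z)I .
\]
Since $\ip{v}{h_{jk}}=0$, we obtain
\[
\ip{u_{jk}}{h_{jk}}=\ip{v}{(R+1-2z)C^\dagger Cv}=\ip{Cv}{(P_j^\perp+P_k^\perp-2z)Cv}.
\]
Thus $\ip uh=\cR-2z\cD=(1-z)\cR-z\cL\geq-z\cL$. The right side of~\eqref{eq:mid} is therefore at most $2\cR-(3-2\nu z)\cL$. Since $3+\nu\leq3.55$ and $S\pi(S)^2\geq0$, this proves~\eqref{eq:m6}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:key}}

Below, all functions are evaluated at $S$ unless another argument is shown.

\begin{proof}[Proof of~\eqref{eq:col}]
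By the spectral decomposition of $\Delta$, it suffices to prove $\ip{\psi}{\Theta_m\psi}\geq g$ for unit vectors $\psi$ with $P_m\psi=\psi$ and $E_j\psi=\psi$ for all $j\neq m$. Put $x=P_m^\perp S\psi$, so that $P_m^\perp\ell\psi=-bx$. Writing $P_m=I-P_m^\perp$ and using~\eqref{eq:identities},
\begin{align*}
\ip{\psi}{\Theta_m\psi}&=\|P_mf\psi\|^2-\|P_m(f-\ell)\psi\|^2\\
&=\ip{\psi}{\varphi\psi}+b^2\Big(\ip{\psi}{\pi^2\kappa\psi}+2\re\ip{r\pi\psi}{x}-\|x\|^2\Big).
\end{align*}
We have $S\psi=(I+S_m)\psi$ and $S=I+S_m-P_m^\perp$. So $S$ and $I+S_m$ have the same first two moments in $\psi$, while
\[
\ip{\psi}{S^3\psi}=\ip{\psi}{(I+S_m)^3\psi}-\|x\|^2 .
\]
The word rule and Lemma~\ref{lem:binomial} then give $\ip{\psi}{\varphi\psi}=g+\theta b^2\|x\|^2$. By~\eqref{eq:scalar},
\[
\ip{\psi}{\Theta_m\psi}-g\geq b^2\Big(0.9\|r\pi\psi\|^2-2\|r\pi\psi\|\,\|x\|+(\theta-1)\|x\|^2\Big).
\]
This is non-negative because $0.9(\theta-1)>1$.
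\end{proof}

\begin{proof}[Proof of~\eqref{eq:row}]
It suffices to prove $\sum_m\ip{v}{\Theta_mv}\geq Mzg$ for $v$ as in Lemma~\ref{lem:moments}. Since $W_mv=P_m\ell v+by_m$, we have $(V_m-W_m)v=b(P_mr\pi v-y_m)$. By~\eqref{eq:identities} and~\eqref{eq:m5},
\begin{align*}
\sum_m\ip{v}{\Theta_mv}&=\ip{v}{S\varphi v}+b^2\Big(\ip{v}{S\pi^2\kappa v}+2\re\sum_m\ip{P_mr\pi v}{y_m}-\cL\Big)\\
&=\ip{v}{S\varphi v}+b^2\Big(\ip{v}{S\pi^2\kappa v}+2\re\sum_m\ip{P_m(r+\tfrac12)\pi v}{y_m}\Big).
\end{align*}
Apply $2\re\ip{x}{y}\geq-0.55\|x\|^2-\frac{20}{11}\|y\|^2$ to each term of the last sum. Then use~\eqref{eq:m4}, \eqref{eq:scalar} and~\eqref{eq:m6}, in this order:
\begin{align*}
b^{-2}\Big(\sum_m\ip{v}{\Theta_mv}-Mzg\Big)&\geq\theta\cD+\big\langle v,S\pi^2\big(\kappa-0.55(r+\tfrac12)^2\big)v\big\rangle-\tfrac{20}{11}\cL\\
&\geq\theta\cD-\tfrac14\ip{v}{S\pi^2(S-3.55)v}-\tfrac{20}{11}\cL\\
&\geq\frac{\theta-1}2\,\cR+\Big(\frac\theta2+\frac{3-2\nu z}4-\frac{20}{11}\Big)\cL .
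\end{align*}
Both coefficients are positive, because $\theta/2\geq1.12$, $(3-2\nu z)/4\geq0.71$ and $\frac{20}{11}<1.82$.
\end{proof}

\section{A one-shot bound with the optimal constant}

\begin{theorem}\label{thm:main}
For all states $\rho_{AB}$ and $\omega_A$, every integer $M\geq1$ and every real $K\geq1$,
\[
\Succ(M)\geq\max\Big\{1-\frac{M+1}{2K},\ \frac K{K+M}\Big\}\,\MC(K).
\]
\end{theorem}

\begin{proof}
Put $G=\MC(K)$, and let $T,Z,\sigma,H$ be as in Lemma~\ref{lem:dual}. Let $F_k=k\,\Succ(k)$ and $F_0=0$. Define
\[
\eta_k=\max\Big\{1-\frac{F_k}{KG},\,0\Big\},\qquad\text{so that}\qquad\Succ(M)\geq\frac KM(1-\eta_M)\,G .
\]
We prove two lower bounds on $1/\eta_k$, with the convention $1/0=\infty$, and then combine them.

\emph{Step 1: adding one message.} We claim that for all $k\geq0$,
\begin{equation}\label{eq:step}
1/\eta_{k+1}\geq1/\eta_k+1/K .
\end{equation}
Let $\{\Lambda_m\}$ be an optimal POVM for $k$ messages. By the optimality conditions for state discrimination~\cite{Holevo,YKL}, the operator $\Gamma=\sum_m\rho^{(m)}\Lambda_m$ is hermitian and dominates each $\rho^{(m)}$. Hence $\Gamma\geq0$, and $\tr\Gamma=F_k$. For $k=0$ take $\Gamma=0$.

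Let $T$ act on $A_{k+1}B$, and put $U=I-aT$ with $0\leq a\leq1$. Use the measurement operators $U\Lambda_mU$ for the old messages and $I-U^2$ for the new one. We have
\[
U\Lambda_mU\geq\Lambda_m-a(T\Lambda_m+\Lambda_mT),\qquad I-U^2\geq(2a-a^2)T .
\]
Under each old message, $A_{k+1}$ is independent of the other systems and is in the state $\omega$. Therefore
\[
F_{k+1}\geq F_k-2a\tr[\Gamma Z]+(2a-a^2)G\geq F_k-2aF_k/K+(2a-a^2)G .
\]
Taking $a=\eta_k$ gives $F_{k+1}\geq F_k+\eta_k^2G$. So $\eta_{k+1}\leq\eta_k-\eta_k^2/K\leq\eta_k/(1+\eta_k/K)$, which is~\eqref{eq:step}. Since $\eta_0=1$, we get $1/\eta_M\geq1+M/K$. This proves the bound $K/(K+M)$.

\emph{Step 2: the quadratic term.} We claim that
\begin{equation}\label{eq:quad}
\frac1{\eta_M}\geq1+\frac MK+\frac{M(M-1)}{2K^2}\qquad\text{if }K\geq6\text{ and }2\leq M\leq2+0.55(K+1).
\end{equation}
Put $z=1/(K+1)$, so that~\eqref{eq:range} holds. We first turn $T$ into a projection with mean exactly $zI$.

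An operator $0\leq U\leq I$ equals $\int_0^1\Pi_{U>uI}\,du$, a finite convex combination of projections. In this way write $T=\sum_it_i\Pi_i$ and $I-KZ=\sum_jt'_j\Pi'_j$, with disjoint index sets. Lemma~\ref{lem:dual} gives
\[
H\Pi_i=H_+=\Pi_iH_+\Pi_i,\qquad\sigma\Pi'_j=0 .
\]
Adjoin to $A$ a classical register in the state $\tau=\tau_1+\tau_2$, where $\tau_1=(1-z)\sum_it_i\ket i\bra i$ and $\tau_2=z\sum_jt_j'\ket j\bra j$. The receiver can prepare $M$ copies of this register locally. On the enlarged system define
\[
\hat\omega=\tau\otimes\omega,\qquad\hat\rho=\tau_1\otimes\rho_{AB},\qquad\Delta=\tau_1\otimes H_+,\qquad
P=\sum_i\ket i\bra i\otimes\Pi_i+\sum_j\ket j\bra j\otimes I_A\otimes\Pi_j' .
\]
Since $1-z=Kz$, the mean of $P$ under $\hat\omega$ is $(1-z)Z+z(I-KZ)=zI$. Moreover
\begin{equation}\label{eq:slack}
\hat\rho P=(\hat\omega\otimes\sigma+\Delta)P,\qquad\Delta=P\Delta P,\qquad z\tr\sigma+\tr\Delta=KzG .
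\end{equation}

Apply Section~\ref{sec:ineq} to $P$ and $\hat\omega$, and decode with $\{V_m^\dagger V_m\}$. Since $\tau\otimes\rho_{AB}\geq\hat\rho\geq0$ and $V_m^\dagger V_m\geq\Theta_m$,
\[
F_M\geq\sum_m\tr[\hat\rho^{(m)}\Theta_m]=\sum_m\re\tr\big[\hat\rho^{(m)}W_m^\dagger(2V_m-W_m)\big].
\]
As $W_m^\dagger=P_mW_m^\dagger$, equation~\eqref{eq:slack} allows us to replace $\hat\rho^{(m)}$ here by $\hat\omega^{\otimes M}\otimes\sigma+\Delta^{(m)}$. Theorem~\ref{thm:key} then gives
\[
F_M\geq Mg(z\tr\sigma+\tr\Delta)=Mzg\cdot KG .
\]
Hence $1/\eta_M\geq c^2/(2(1-z)^2)$. Substituting $z=1/(K+1)$ turns this into~\eqref{eq:quad}.

\emph{Step 3: combining the bounds.} The case $M=1$ is trivial, so let $M\geq2$. Put $x=M/K$ and
\[
w=1-x+\frac{M(M+1)}{2K^2}\ \geq\ 1-x+\frac{x^2}2\ \geq\ \frac12 .
\]
The desired bound follows once we show $w/\eta_M\geq1$.

If $K\leq6$, Step 1 gives
\[
\frac w{\eta_M}\geq(1+x)w=1+\frac M{2K^3}\big(M(M+1)-K(M-1)\big)\geq1 ,
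\]
because $M(M+1)-6(M-1)=(M-2)(M-3)\geq0$.

Now let $K>6$ and $M_0=\lfloor2+0.55(K+1)\rfloor$. If $M\leq M_0$, then~\eqref{eq:quad} gives
\[
\frac w{\eta_M}\geq\Big(1+\frac{x^2}2\Big)^2-\Big(x-\frac x{2K}\Big)^2\geq1 .
\]
If $M>M_0$, apply~\eqref{eq:quad} at $M_0$ and then~\eqref{eq:step} repeatedly. Since $M_0-1>0.55K$, we obtain $1/\eta_M\geq1+x+0.15$. Therefore
\[
\frac w{\eta_M}\geq(1+x)\Big(1-x+\frac{x^2}2\Big)+0.075=1-\frac{x^2(1-x)}2+0.075\geq1 ,
\]
because $x^2(1-x)\leq\frac4{27}<0.15$ for all $x\geq0$.
\end{proof}

For a c-q channel, take $\omega=\rho_X$ restricted to the support of $p_X$. Theorem~\ref{thm:main} is then~\eqref{eq:intro}, and Lemma~\ref{lem:spectrum} turns it into a bound on the code size.

\begin{corollary}\label{cor:channel}
Consider any c-q channel, any distribution $p_X$ and any $0<\delta<\epsilon<1$. For every positive integer
\[
M\leq\frac{2(\epsilon-\delta)}{1-\delta}\exp D_s^\delta(\rho_{XB}\|\rho_X\otimes\rho_B)-1
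\]
there is a code with $M$ messages and average error probability at most $\epsilon$. The same holds with $\exp D_s^\delta$ replaced by any $K\geq1$ such that $\MC(K)\geq1-\delta$.
\end{corollary}

\begin{proof}
The hypothesis says that $\frac{M+1}{2K}\leq\frac{\epsilon-\delta}{1-\delta}$, which forces $K\geq1$. The expected success probability is at least $(1-\frac{\epsilon-\delta}{1-\delta})(1-\delta)=1-\epsilon$, and some codebook does at least this well.
\end{proof}

\subsection{Optimality and the role of independence}

Optimality of the constant follows from the subset channel of Barman and Fawzi~\cite{BF}. We include the short computation.

\begin{theorem}\label{thm:opt}
For all integers $K\geq M\geq2$ there is a classical channel with the following properties. Under the uniform input, $\MC(K)=1$ and $D_s^\delta(\rho_{XB}\|\rho_X\otimes\rho_B)=\log K$ for all $0<\delta<1$. Every unassisted code with $M$ messages has error probability at least
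\[
\frac{M-1}{2K}-\frac{M^2}{6K^2}.
\]
Consequently, the constant $2$ in Theorem~\ref{thm:main} and Corollary~\ref{cor:channel} cannot be increased, even if $M$ is shifted by a constant.
\end{theorem}

\begin{proof}
Take $KL$ input symbols, and let the output be a uniformly random set of $L$ symbols containing the input. The likelihood ratio takes only the values $0$ and $K$, which gives the first two claims. The success probability of a codebook under optimal decoding is $K/M$ times the probability that a uniformly random $L$-set meets it. This is largest when the codewords are distinct, and as $L\to\infty$ it then tends to
\[
\frac KM\Big(1-\Big(1-\frac1K\Big)^M\Big)\leq1-\frac{M-1}{2K}+\frac{(M-1)(M-2)}{6K^2}.
\]
So a large $L$ gives the stated bound. For the last claim, let $M\to\infty$, $K/M\to\infty$ and $\delta/\epsilon\to0$.
\end{proof}

The bound~\eqref{eq:BG} and the bound of~\cite{Cheng} remain valid for pairwise independent codewords. The next theorem shows that their constant is the best possible in that generality.

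\begin{theorem}\label{thm:pair}
For every prime $q\equiv3\pmod4$ there is a pure-state channel with the following properties, where $K=q^2$ and $M=q$. Under the uniform input, $\MC(K)=1$. There is a random codebook of $M$ uniform, pairwise independent codewords whose expected error probability under optimal decoding is at least $(1-O(q^{-1/2}))M/K$.
\end{theorem}

\begin{proof}
Let $\chi$ be a non-trivial additive character of $\mathbb F_q$. For $x\in\mathbb F_q^3$ and $t\in\mathbb F_q^2$ put
\[
h_x(t)=x_0(t_1^2+t_2^2)+x_1t_1+x_2t_2,\qquad\ket{\psi_x}=\frac1q\sum_t\chi(h_x(t))\ket t .
\]
For each fixed $x_0$ these vectors form an orthonormal basis. So the tests $T_x=\ket{\psi_x}\bra{\psi_x}$ show that $\MC(q^2)=1$.

Take the codewords $\mathtt u+m\mathtt w$ for $m\in\mathbb F_q$, with $\mathtt u$ and $\mathtt w$ independent and uniform. They are uniform and pairwise independent. With probability $1-1/q$ we have $\mathtt w_0\neq0$. The form $t_1^2+t_2^2$ is the norm form of $\mathbb F_{q^2}$. Completing squares, we see that $h_{\mathtt w}$ then takes one value once and each other value $q+1$ times.

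Let $\phi_a$ be the restriction of $\psi_{\mathtt u}$ to $\{t:h_{\mathtt w}(t)=a\}$. The $m$-th signal is $\sum_a\chi(ma)\phi_a$. By the Cauchy--Schwarz inequality, every signal state is dominated by the operator $(\sum_a\|\phi_a\|)\sum_a\ket{\phi_a}\bra{\phi_a}/\|\phi_a\|$. Any measurement therefore succeeds with probability at most
\[
\frac1q\Big(\sum_a\|\phi_a\|\Big)^2=\frac{\big(1+(q-1)\sqrt{q+1}\big)^2}{q^3}=1-\frac1q+O(q^{-3/2}).
\]
Since $M/K=1/q$, the theorem follows.
\end{proof}

\subsection{A refinement of the collision bound}

Independence also improves~\eqref{eq:BG} itself, with no change of decoder. Restrict the alphabet to the support of $p_X$ and let $M\geq2$. Put
\[
\ket p=\sum_x\sqrt{p_X(x)}\ket x,\qquad\Pi=\ket p\bra p\otimes I_B,\qquad R=\sum_x\ket x\bra x\otimes\rho_x,
\]
and
\[
J=(M-2)\,I\otimes\rho_B+R+(\sqrt{M-1}-1)\big(\Pi R\,\Pi^\perp+\Pi^\perp R\,\Pi\big).
\]
The size of the matrix $J$ does not depend on $M$.

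\begin{theorem}\label{thm:collision}
For an i.i.d.\ codebook decoded by the pretty good measurement,
\[
\E\Pr[\mathrm{succ}]\geq\sum_xp_X(x)\exp D_2\big(\ket p\bra p\otimes\rho_x\,\big\|\,I\otimes\rho_x+J\big).
\]
The right side is at least that of~\eqref{eq:BG}. It is strictly larger if the states $\rho_x$ are positive definite and not all equal.
\end{theorem}

\begin{proof}
Put $n=M-1$. Given that the transmitted codeword is $x$, the success probability is $\tr[\rho_x\Gamma\rho_x\Gamma]$, where $\Gamma=(\rho_x+\sum_{j=1}^n\rho_{\mathtt x_j})^{-1/2}$ and the $\mathtt x_j$ are the other codewords. We may add $\eta I$ inside every inverse square root below and let $\eta\downarrow0$ at the end.

The map $\Gamma\mapsto\|\rho_x^{1/2}\Gamma\rho_x^{1/2}\|_2^2$ is convex and increasing on positive semidefinite operators. So it suffices to bound from below
\[
\E\,\Gamma=\bra p^{\otimes n}\Big(\rho_x+\sum_{j=1}^nR_j\Big)^{-1/2}\ket p^{\otimes n},
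\]
where $R_j$ is $R$ acting on the $j$-th factor and on $B$. Define an isometry $U$ by $U\ket p=\ket p^{\otimes n}$ and, for $\phi\perp p$, by
\[
U\ket\phi=n^{-1/2}\sum_{j=1}^n\ket p^{\otimes(j-1)}\ket\phi\ket p^{\otimes(n-j)} .
\]
Comparing the four blocks with respect to $\Pi$ gives $U^\dagger(\sum_jR_j)U=J$. Since $s^{-1/2}$ is operator convex, two applications of the operator Jensen inequality yield
\[
\E\,\Gamma\geq\bra p(I\otimes\rho_x+J)^{-1/2}\ket p\geq(\rho_x+n\rho_B)^{-1/2}.
\]
The middle operator gives the stated bound, and the last one gives~\eqref{eq:BG}.

Suppose that the $\rho_x$ are positive definite and not all equal. Then $\Pi^\perp J\Pi\neq0$. By the Schur complement formula, $\bra p(t+I\otimes\rho_x+J)^{-1}\ket p-(t+\rho_x+n\rho_B)^{-1}$ is positive semidefinite and non-zero for every $t>0$. Integrating against $t^{-1/2}dt$ shows that the last two operators in the display differ. As $\rho_x>0$, the resulting inequality is strict.
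\end{proof}

\section{Entanglement-assisted communication}\label{sec:ea}

Let $\mathcal N$ be a quantum channel from $A'$ to $B$. Let $\MC(\mathcal N,K)$ be the maximum of $\MC(K)$ over $\rho_{AB}=\mathcal N(\phi_{AA'})$, with $\phi$ pure and $\omega=\rho_A$. The optimal success probabilities with entanglement assistance and with non-signaling assistance satisfy~\cite{MW,OB}
\[
\Succ^{\rm EA}(\mathcal N,M)\leq\Succ^{\rm NS}(\mathcal N,M)\leq\MC(\mathcal N,M).
\]

\begin{corollary}
For every quantum channel $\mathcal N$, every integer $M\geq1$ and every real $K\geq1$,
\[
\Succ^{\rm EA}(\mathcal N,M)\geq\max\Big\{1-\frac{M+1}{2K},\ \frac K{K+M}\Big\}\,\MC(\mathcal N,K).
\]
\end{corollary}

\begin{proof}
Use position-based coding~\cite{AJW}. The parties share $M$ copies of an optimal $\phi$, and the sender transmits her half of the $m$-th copy. The receiver then holds $\rho^{(m)}$, so Theorem~\ref{thm:main} applies.
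\end{proof}

\begin{remark}
The first bound replaces the additive loss $5\sqrt{M/K}$ of~\cite[Proposition 5]{OB} by the relative loss $(M+1)/(2K)$. The second, at $K=M$, replaces the dimension-dependent factor of~\cite[Proposition 6]{OB} by $\frac12$. Theorem~\ref{thm:opt} concerns unassisted codes, so we make no claim of optimality here.
\end{remark}

\section{Data compression with quantum side information}\label{sec:dc}

Let $\rho_{XB}=\sum_xp_X(x)\ket x\bra x\otimes\rho_x$. An encoder who knows $x$ sends one of $M$ messages. A decoder who holds $B$ must recover $x$.

\begin{theorem}\label{thm:dc}
For every $M\geq1$ and $0<\delta<1$ there is a protocol with
\[
\Pr[\mathrm{succ}]\geq(1-\delta)\Big(1-\frac{\exp\big(-D_s^\delta(\rho_{XB}\|I_X\otimes\rho_B)\big)}{2M}\Big).
\]
The constant $2$ cannot be increased.
\end{theorem}

\begin{proof}
Write $L=\exp(-D_s^\delta(\rho_{XB}\|I_X\otimes\rho_B))$. For a large integer $k$, add symbols of probability zero until the alphabet has $N=Mk$ elements. This changes neither $L$ nor the optimal success probability. For a set $C$ of symbols, let $\mathrm{val}(C)$ be the maximum of $\sum_{x\in C}p_X(x)\tr[\rho_x\Lambda_x]$ over POVMs. This function is increasing in $C$.

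Split the alphabet uniformly at random into $M$ bins of size $k$, and let the encoder send the bin of $x$. The expected success probability is $M\,\E\,\mathrm{val}(\mathtt C)$, where $\mathtt C$ is a uniformly random $k$-set. We can couple $\mathtt C$ with independent uniform symbols $\mathtt x_1,\dots,\mathtt x_k$ so that it contains all of them.

Now take $\omega=I_X/N$. Conditioning on the classical registers in the definition of $\Succ$, and merging the POVM elements of repeated symbols, gives
\[
\Succ(k)=\frac Nk\,\E\,\mathrm{val}(\{\mathtt x_1,\dots,\mathtt x_k\})\leq M\,\E\,\mathrm{val}(\mathtt C).
\]
Since $\exp D_s^\delta(\rho_{XB}\|\omega\otimes\rho_B)=N/L$, Lemma~\ref{lem:spectrum} and Theorem~\ref{thm:main} yield
\[
\Succ(k)\geq(1-\delta)\Big(1-\frac{(k+1)L}{2Mk}\Big).
\]
Letting $k\to\infty$ proves the bound.

For optimality, let $X$ be uniform on $N$ symbols, and let $B$ be a uniformly random $L$-set containing $X$. Then $D_s^\delta=-\log L$ for every $\delta$. The success probability of an encoder is $1/L$ times the expected number of bins met by $B$. Suppose that the bins contain fractions $\alpha_1,\dots,\alpha_M$ of the symbols. Comparing with sampling with replacement and using concavity, we bound the success probability by
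\[
\frac1L\sum_i\big(1-(1-\alpha_i)^L\big)+\frac{L^2}N\leq\frac ML\Big(1-\Big(1-\frac1M\Big)^L\Big)+\frac{L^2}N\leq1-\frac{L-1}{2M}+\frac{L^2}{6M^2}+\frac{L^2}N .
\]
Let $N\to\infty$ and $\delta\to0$, and then take $L$ and $M/L$ large.
\end{proof}

\begin{corollary}
For $0<\delta<\epsilon<1$, error probability at most $\epsilon$ is achievable with
\[
M=\Big\lceil\frac{1-\delta}{2(\epsilon-\delta)}\exp\big(-D_s^\delta(\rho_{XB}\|I_X\otimes\rho_B)\big)\Big\rceil .
\]
\end{corollary}

\begin{remark}
The coefficient in~\cite[Corollary 2]{BG} is $1/(\epsilon-\delta)$. Up to rounding, the message is therefore at least one bit shorter, for every source and all $0<\delta<\epsilon<1$.
\end{remark}

\section{Conclusion}

The factor $\frac12$ that tie-breaking provides in classical random coding survives for non-commuting outputs, when performance is measured against the meta-converse or the information spectrum. It is the optimal constant for unassisted c-q channel coding and for data compression with quantum side information. In the quantum case it requires more than pairwise independence. The gain is one bit, so it does not change the first or second order asymptotics.

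Two stronger statements are not proved here. The first is the dependence testing bound for an arbitrary test $T$, namely error at most $\tr[\rho_{XB}(I-T)]+\frac{M-1}2\tr[(\rho_X\otimes\rho_B)T]$. Our argument needs the operator constraint on $T$ that appears in the meta-converse. The second is the full classical ratio of~\cite{BF} for c-q channels, which tends to $1-1/e$ when $M=K$ is large. Theorem~\ref{thm:main} matches that ratio only to first order in $M/K$.

\end{document}
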